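\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\st}{\quad\textrm{s.t.}\quad}
\newcommand*{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sign}{sign}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{defn}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{algo}[prop]{Algorithm}
\theoremstyle{definition}
\newtheorem{example}[prop]{Example}

\begin{document}
\title{A Chernoff Bound for Convex Cones and Approximately Exact Penalties
for Constrained $\ell_0$-Sparse Optimization}
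\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{
\noindent
\small\textbf{Abstract.}
We study the penalty approach of Kanzow and Wei{\ss} for
$\ell_0$-regularized problems with a possibly nonlinear constraint
$g(x)\in K$, where $K$ is an arbitrary proper convex cone. Suppose that the
data are coordinatewise smooth, that the total load of the variables on the
constraint is bounded, and that the influence of each single variable has
bounded trace with respect to a self-concordant barrier. We show that a
penalty parameter of order $\delta^{-2}$ then suffices to round every
feasible point of the penalized problem to a point whose $\ell_0$-objective
is at most the penalty value and whose relative constraint violation is at
most $\delta$. No constraint qualification is needed, and the dimensions
enter only through the assumed bounds. The order $\delta^{-2}$ is optimal.
The rounding argument also gives a Chernoff bound for every proper cone with
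a $\nu$-logarithmically homogeneous self-concordant barrier: a sum of
independent elements of the cone, each of trace at most $\varepsilon$
relative to the mean of the sum, has a relative deviation larger than
$\delta\le1$ in the cone order with probability at most
$C\nu\exp(-c\delta^2/\varepsilon)$. This extends Rudelson's sampling theorem
from the semidefinite cone to all proper cones. The same bound holds for
sums of arbitrary seminorms on $\RR^\nu$, with a trace given by mixed
volumes. \\

\noindent
\small\textbf{Keywords.}
Sparse optimization; exact penalty function; conic constraints;
self-concordant barrier; randomized rounding; Chernoff bound\\

\noindent
\small\textbf{Mathematics Subject Classification.}
90C26, 90C30, 90C25, 60E15, 52A39
\par\addvspace{\baselineskip}
}

\section{Introduction}\label{Sec:Intro}

The subject of this paper is the sparse optimization problem
\begin{equation}
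  \min_x\ f(x)+\rho\norm{x}_0 \st g(x)\in K. \tag{SPO}\label{SPO}
\end{equation}
Here $f\colon\RR^n\to\RR$ and $g\colon\RR^n\to\RR^m$ need not be convex,
$\rho>0$, and $\norm{x}_0$ counts the nonzero components of $x$. The set
$K\subseteq\RR^m$ is a \emph{proper cone}, i.e., a closed, convex and pointed
cone with nonempty interior. By homogenization, this covers constraints
$g(x)\in X$ for every closed convex set $X$ that has interior points and
contains no line.

Building on the complementarity formulation from \cite{Feng2018}, Kanzow and
Wei{\ss} \cite{KW2023,KW2025} replace \eqref{SPO} by a family of penalized
problems. For the quadratic member of their class of reformulations, these
read
\begin{equation}
  \min_{x,y}\ P_\alpha(x,y):=f(x)+\frac12\sum_{i=1}^n\big(y_i-\sqrt{2\rho}\big)^2
  +\alpha|x|^Ty \st g(x)\in K,\ y\ge0. \tag{Pen($\alpha$)}\label{Pen}
\end{equation}
It is shown in \cite{KW2025} that this penalty is exact at a local minimum
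under an error bound, and near a stationary point under a
Mangasarian--Fromovitz-type condition. These results are local, and the
required size of $\alpha$ depends on the point under consideration. For
unconstrained least squares, an explicit global threshold is known
\cite{Soubies2015}. It is determined by the curvature of $f$ along single
coordinates and does not grow with $n$. We ask whether such a threshold
survives under general constraints.

This is a question about rounding. A point is overrated by \eqref{Pen} only
because of its small nonzero components, and these have to be rounded to zero
or to a larger value without moving $g(x)$ far outside $K$. The available
tools fall into three categories: (a) concentration inequalities for
independent rounding, (b) sparsification by dependent choices, and
(c) theorems of Kadison--Singer type.

Category (a) begins with randomized rounding for linear inequalities
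\cite{RT1987}. For the semidefinite cone, the basic result is Rudelson's
theorem \cite{Rudelson1999}, later subsumed by the matrix Chernoff bound
\cite{AW2002,Tropp2012}. There are related estimates for subspaces of $L_1$
\cite{Talagrand1990}, for hyperbolicity cones \cite{SZ2022}, and for sums of
seminorms on $\RR^\nu$, where $O(\delta^{-2}\nu\log(\nu/\delta)(\log\nu)^{2.5})$
samples give the accuracy $\delta$ \cite{JLLS2023}. Their proofs use spectral
calculus, chaining or comparison of random processes, and are tied to the
respective setting. For a general cone with barrier parameter $\nu$, the only
bound for independent sampling that we know of is the second moment estimate
in the local norm, which needs of the order of $\nu^2$ samples.

Category (b) goes back to the barrier method of Batson, Spielman and
Srivastava \cite{BSS2012}. Saunderson \cite{Saunderson} carried it over to
convex cones, with a number of terms that is quadratic in $\nu$ in general and
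linear under an additional condition on the barrier. Linear bounds for
arbitrary self-concordant barriers are now available, see Friedland
\cite{Friedland2026} and the work of Liu described there. The case of
$\ell_1$-norms is due to Reis and Rothvoss \cite{RR2026}. These results
construct one good reweighting and do not describe a typical random sum.
Finally, the results in category (c) round all components without a
logarithmic loss, for the semidefinite cone \cite{MSS2015,EJ2026} and for
hyperbolicity cones \cite{Branden2018}.

We give one rounding argument that works for every proper cone. Let $F$ be a
$\nu$-logarithmically homogeneous self-concordant barrier of $K$, let
$h\in\inte K$, and call $\tau_h(a):=-\nabla F(h)^Ta$ the \emph{trace} of $a$.
The argument has two consequences.

The first one concerns the penalty approach (Theorem~\ref{Thm:Exact} and
Corollary~\ref{Cor:Exact}). Suppose that the influence of $x_i$ on $g$ is
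bounded, in the cone order, by a vector $b_i$ of trace at most $\kappa$, that
$h-\sum_i|x_i|b_i\in K$ on the feasible set, and that $f$ and $g$ are
coordinatewise smooth with constants $L_f$ and $L_g$. If $\delta\in(0,1]$ and
\[
  \alpha\ \ge\ C\max\big\{\sqrt{L_f},\ \sqrt\rho\,\kappa/\delta^2,\
  \sqrt\rho\,L_g/\delta\big\}
\]
with an absolute constant $C$, then every feasible point $(x,y)$ of
\eqref{Pen} can be rounded to a vector $\hat x$ such that
\[
  f(\hat x)+\rho\norm{\hat x}_0\le P_\alpha(x,y)
  \qquad\text{and}\qquad g(\hat x)+\delta h\in K.
\]
This statement is global and uses no constraint qualification. The numbers
$n$, $m$ and $\nu$ do not appear in the threshold. Examples show that the
order $\delta^{-2}$ is optimal and that no such threshold exists for
$\delta=0$.

The second consequence is a Chernoff bound for convex cones
(Theorem~\ref{Thm:Chernoff}). If $S$ is a sum of independent random elements
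of $K$ with $\EE S=h$, and if each summand has trace at most $\varepsilon$,
then
\[
  \PP\big((1-\delta)h\preceq S\preceq(1+\delta)h\big)\ \ge\
  1-C\nu\exp(-c\,\delta^2/\varepsilon),\qquad 0<\delta\le1,
\]
where $\preceq$ is the order induced by $K$ and $C,c>0$ are absolute
constants. Hence $O(\delta^{-2}\nu\log(2\nu))$ independent samples approximate
any finite sum of elements of $K$ that lies in $\inte K$. The same holds for
sums of arbitrary seminorms on $\RR^\nu$, which improves the sample size from
\cite{JLLS2023} to the optimal dependence on $\nu$ for independent sampling.
In contrast to the matrix case, the trace cannot be replaced by the analogue
of the spectral norm.

The proof combines known ingredients with a new one. As in \cite{BSS2012} and
its randomized variants \cite{SV2013,LS2018}, we follow a barrier function
while the sum is built up. Each variable releases a reserve in its own
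direction when it is rounded, an idea that is also central in \cite{EJ2026}.
The new ingredient is the order. A sum does not depend on the order of its
terms, so we may always reveal next the term whose current trace has grown the
most. An estimate for the Bregman distance of the barrier then shows that
large traces are exponentially rare.

The remaining sections are arranged as follows. Section~\ref{Sec:Background}
collects the required facts on barriers and on the penalized problem. The
rounding procedure is analyzed in Section~\ref{Sec:Rounding}. We apply it to
the penalty approach in Section~\ref{Sec:Penalty} and to random sums in
Section~\ref{Sec:Chernoff}. Section~\ref{Sec:Final} discusses limitations and
an open question.

Notation: We write $z\preceq z'$ if $z'-z\in K$, and $K^*$ is the dual cone.
The vectors $e_i$ are the canonical unit vectors, $e$ is the all-ones vector,
$|x|$ is taken componentwise, and $t_+:=\max\{t,0\}$. The indicator of an
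event is denoted by $\mathbf 1\{\cdot\}$.

\section{Mathematical Background}\label{Sec:Background}

\subsection{Barriers and Traces}

Let $F\colon\inte K\to\RR$ be convex and differentiable, and assume that
$F(tz)=F(z)-\nu\log t$ for all $t>0$ and some $\nu\ge1$. For
$z,z'\in\inte K$ and $a\in\RR^m$, we define the \emph{trace} and the
\emph{Bregman distance} by
\[
  \tau_z(a):=-\nabla F(z)^Ta,\qquad
  D(z',z):=F(z')-F(z)+\tau_z(z'-z)\ \ge0 .
\]
Homogeneity gives $\tau_{tz}=\tau_z/t$ and $\tau_z(z)=\nu$. The function
$D(\cdot,z)$ is convex, and the definition yields the three-point identity
\begin{equation}\label{Eq:three}
  D(z+d,\bar z)=D(z,\bar z)+D(z+d,z)-\big(\tau_z(d)-\tau_{\bar z}(d)\big)
\end{equation}
for $z,\bar z,z+d\in\inte K$. Our analysis uses only the following properties
of $F$.

\begin{defn}\label{Def:admissible}
Let $K_0\subseteq K$ be a convex cone containing the origin. We call $F$
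\emph{admissible for $K_0$} if the following holds for all $z\in\inte K$:
\begin{itemize}
\item[(B.1)] $\tau_z$ is nonnegative on $K$ and positive on
  $K_0\setminus\{0\}$;
\item[(B.2)] if $a\in K_0$ and $\tau_z(a)\le\frac12$, then
  $z\pm a\in\inte K$ and $D(z\pm a,z)\le\tau_z(a)^2$.
\end{itemize}
For $b\in K_0$, we put $[-b,b]:=\{d\in\RR^m : b+d\in K_0,\ b-d\in K_0\}$.
\end{defn}

The set $[-b,b]$ is convex and symmetric and contains $b$. In the main
example, $K_0=K$, and $[-b,b]$ is the usual order interval.

\begin{prop}\label{Prop:sc}
Every $\nu$-logarithmically homogeneous self-concordant barrier of $K$ is
admissible for $K_0=K$.
\end{prop}

\begin{proof}
Let $\norm{d}_z:=(d^T\nabla^2F(z)d)^{1/2}$, which is a norm since $K$ is
pointed. We use two standard facts, see \cite[Chapter 2]{NN1994} or
\cite[Chapter 5]{Nesterov2018}. First, $\norm{a}_z\le\tau_z(a)$ for all
$a\in K$. Second, if $t:=\norm{d}_z<1$, then $z+d\in\inte K$ and
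$D(z+d,z)\le-t-\log(1-t)$. The last expression is at most $t^2$ for
$t\le\frac12$.
\end{proof}

Every proper cone in $\RR^m$ has such a barrier with $\nu\le m$
\cite{Hildebrand2014}. The parameter is often much smaller. It equals $2$ for
a second-order cone and $r$ for the semidefinite $r\times r$ matrices, where
$F=-\log\det$ and $\tau_I$ is the ordinary trace.

The second example concerns semi-infinite constraints. For segments, the
convexity property used in its proof is the one exploited in \cite{RR2026}. We
write $V(C[\nu-1],A)$ for the mixed volume of $\nu-1$ copies of $C$ and one
copy of $A$.

\begin{prop}\label{Prop:seminorms}
Let $\mathcal E\cong\RR^m$ be the linear span of finitely many seminorms on
$\RR^\nu$ whose sum is a norm. Let $K$ consist of the nonnegative functions in
$\mathcal E$, and $K_0$ of the seminorms in $\mathcal E$. For $z\in\inte K$, put
\[
  C(z):=\{v\in\RR^\nu : v^T\theta\le z(\theta)\ \ \forall\theta\in\RR^\nu\},
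  \qquad F(z):=-\log\vol C(z).
\]
Then $F$ is admissible for $K_0$. If $a\in K_0$ is the support function of the
compact convex set $A$, then
\begin{equation}\label{Eq:mixed}
  \tau_z(a)=\nu\,V\big(C(z)[\nu-1],A\big)\big/\vol C(z).
\end{equation}
\end{prop}

\begin{proof}
The cone $K$ is proper, and its interior consists of the functions in
$\mathcal E$ that are positive on the unit sphere. We have $C(tz)=tC(z)$ and
$C(z+z')\supseteq C(z)+C(z')$. Hence $F$ is $\nu$-logarithmically homogeneous,
and it is convex by the Brunn--Minkowski inequality. Aleksandrov's variational
lemma \cite[Lemma 7.5.3]{Schneider2014} states that the derivative of
$t\mapsto\vol C(z+ta)$ at $t=0$ exists for every continuous $a$ and equals the
integral of $a$ with respect to the surface area measure of $C(z)$. Therefore
$F$ is differentiable, $\tau_z$ is nonnegative on $K$, and \eqref{Eq:mixed}
holds. If $a\in K_0\setminus\{0\}$, then $A$ contains a nondegenerate segment,
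so the mixed volume is positive. This proves (B.1).

Now let $a\in K_0\setminus\{0\}$ with $\tau:=\tau_z(a)\le\frac12$. The set of
all $t$ with $z+ta\in\inte K$ is an interval $(t_0,\infty)$ with
$-\infty<t_0<0$. On this interval, $\psi(t):=\vol C(z+ta)$ has the derivative
$\nu V(C(z+ta)[\nu-1],A)$, which is nondecreasing because mixed volumes are
monotone. Thus $\psi$ is convex, and $\psi(t)\ge\psi(0)(1+t\tau)$. The even
function $z+t_0a$ vanishes at two antipodal unit vectors. As
$t\downarrow t_0$, the sets $C(z+ta)\subseteq C(z)$ therefore lie in slabs of
vanishing width, and $\psi(t)\to0$. It follows that $t_0\le-1/\tau\le-2$.
Hence $z\pm a\in\inte K$ and
$D(z\pm a,z)\le\pm\tau-\log(1\pm\tau)\le\tau^2$.
\end{proof}

From now on, $F$ is any function that is admissible for $K_0$. The next result
summarizes the rules needed later. Part (b) says that a step of small Bregman
distance cannot increase any trace by much.

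\begin{lem}[Calculus for traces]\label{Lem:calc}
Let $z,z'\in\inte K$ and $b\in K_0$.
\begin{itemize}
\item[(a)] If $d\in[-b,b]$ and $\tau_z(b)\le\frac12$, then $z+d\in\inte K$ and
  $D(z+d,z)\le\tau_z(b)^2$.
\item[(b)] If $D(z',z)\le t^2$ with $0<t\le\frac12$, then
  $\tau_z(b)\ge(1-2t)\,\tau_{z'}(b)$.
\item[(c)] We have $b\preceq2\tau_z(b)\,z$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume that $b\ne0$.

(a) If $d=\pm b$, this is (B.2). Otherwise, $a^\pm:=(b\pm d)/2$ are nonzero
elements of $K_0$, and $\lambda^\pm:=\tau_z(a^\pm)/\tau_z(b)$ are positive
numbers with sum one. We have
\[
  z+d=\lambda^+\big(z+a^+/\lambda^+\big)+\lambda^-\big(z-a^-/\lambda^-\big),
\]
and both vectors $a^\pm/\lambda^\pm$ have the trace $\tau_z(b)$. The claim
follows from (B.2) and the convexity of $D(\cdot,z)$.

(b) Scale $b$ such that $\tau_{z'}(b)=t$. Then \eqref{Eq:three} and (B.2) give
\[
  0\le D(z'+b,z)\le t^2+t^2-\big(t-\tau_z(b)\big).
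\]

(c) Apply (B.2) to $a:=b/(2\tau_z(b))$.
\end{proof}

\subsection{The Penalized Problem}

Eliminating $y$ from \eqref{Pen} leads to the minimax concave penalty of
\cite{Zhang2010}. We record this known computation in a form that is
convenient for rounding. For $\alpha>0$, define the threshold
\[
  \ell:=\sqrt{2\rho}/\alpha .
\]

\begin{lem}\label{Lem:mcp}
Let $x\in\RR^n$ and $p_i:=\min\{1,|x_i|/\ell\}$. Then
\[
  \min_{y\ge0}P_\alpha(x,y)
  =f(x)+\rho\sum_{i=1}^n\big(p_i+p_i(1-p_i)\big)\ \le\ f(x)+\rho\norm{x}_0 .
\]
\end{lem}

\begin{proof}
The minimum is attained at $y_i=\alpha(\ell-|x_i|)_+$. The $i$-th term then
equals $\rho(2p_i-p_i^2)$, which is at most $\rho$ and vanishes for $x_i=0$.
\end{proof}

\section{A Sequential Rounding Procedure}\label{Sec:Rounding}

This section contains the argument behind both main results. We fix the
following data:
\begin{itemize}
\item an integer $q\ge1$ and $\beta:=192\,q$;
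\item a point $z^0\in\inte K$, an index set $I$ with $N$ elements, vectors
  $b_i\in K_0$, and numbers $\kappa_i>0$ with $\tau_{z^0}(b_i)\le\kappa_i$
  for $i\in I$;
\item independent real random variables $\xi_i$, $i\in I$, with finitely many
  values, mean zero and variance $\sigma_i^2$, which satisfy
  \begin{equation}\label{Eq:small}
    \beta\kappa_i|\xi_i|\le1 .
  \end{equation}
\end{itemize}
The \emph{reserve} and the \emph{weight} of an index, and the total weight,
are
\[
  r_i:=\beta\kappa_i\sigma_i^2,\qquad w_i:=\kappa_i^2\sigma_i^2,\qquad
  W:=\sum_{i\in I}w_i .
\]
The variable $\xi_i$ will be multiplied by a direction $d_i\in[-b_i,b_i]$. In
order to treat nonlinear functions, we allow $d_i$ to depend in an arbitrary
way on the values that were revealed before $\xi_i$.

\begin{algo}[Largest trace first]\label{Alg}
Set $R_0:=I$ and $J:=\emptyset$. For $k=0,1,\dots,N-1$:
\begin{enumerate}
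\item Compute $\pi_k:=\max_{j\in R_k}\tau_{z^k}(b_j)/\kappa_j$, let $i=i_k$ be
  the first maximizer, and set $R_{k+1}:=R_k\setminus\{i\}$.
\item If $\pi_k\le2$, \emph{reveal} $\xi_i$ and set
  $z^{k+1}:=z^k+\xi_id_i+r_ib_i$.
\item If $\pi_k>2$, \emph{skip} the index: add $i$ to $J$ and set
  $z^{k+1}:=z^k+(2/\pi_k)\,r_ib_i$.
\end{enumerate}
\end{algo}

We put $\pi_N:=0$ and denote by $\EE_k$ the expectation conditional on the
values revealed before iteration $k$. These values determine $z^k$, $\pi_k$,
$i_k$ and $d_{i_k}$, whereas the unrevealed variables keep their original
joint law. Consequently, with $i=i_k$,
\begin{equation}\label{Eq:drift}
  \EE_k\big[z^{k+1}-z^k\big]=\frac{2}{\max\{2,\pi_k\}}\;r_ib_i .
\end{equation}
We first estimate a single iteration.

\begin{lem}\label{Lem:step}
All iterates of Algorithm~\ref{Alg} belong to $\inte K$. Moreover, for
$k=0,\dots,N-1$,
\[
  \EE_k\,D(z^{k+1},z^k)\le16\,w_{i_k}
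  \qquad\text{and}\qquad \pi_k\ge(1-8/\beta)\,\pi_{k+1}.
\]
\end{lem}

\begin{proof}
Let $z^k\in\inte K$ and $i=i_k$. Condition \eqref{Eq:small} implies
$\beta\kappa_i\sigma_i\le1$, hence $r_i\le\sigma_i$. The increment
$z^{k+1}-z^k$ lies in $[-b,b]$, where $b:=(|\xi_i|+r_i)b_i$ in Step~2 and
$b:=(2/\pi_k)r_ib_i$ in Step~3. The trace $t:=\tau_{z^k}(b)$ is at most
$2\kappa_i(|\xi_i|+\sigma_i)$ in the first case and at most
$2\kappa_i\sigma_i$ in the second. In both cases, $t\le4/\beta\le\frac12$ and
$\EE_k\,t^2\le16w_i$. Lemma~\ref{Lem:calc}(a) yields $z^{k+1}\in\inte K$ and
$D(z^{k+1},z^k)\le t^2\le(4/\beta)^2$. This proves the first estimate. The
second one follows from Lemma~\ref{Lem:calc}(b), since
$R_{k+1}\subseteq R_k$.
\end{proof}

The following result shows that skipping is exponentially rare. Note that
neither $m$ nor $\nu$ occurs in it.

\begin{thm}\label{Thm:core}
Under the assumptions of this section, Algorithm~\ref{Alg} has the following
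properties:
\begin{itemize}
\item[(a)] For every outcome,
  $\ z^0+\sum_{i\in I\setminus J}\xi_id_i+\sum_{i\in I}r_ib_i\in\inte K$.
\item[(b)] $\EE\sum_{i\in J}w_i\le3^{-q}\,W$.
\item[(c)] $\PP(J\ne\emptyset)\le1024\cdot3^{-q}\,W$.
\end{itemize}
\end{thm}

\begin{proof}
The vector in (a) is the sum of $z^N\in\inte K$ and an element of $K$, so (a)
holds. For the other statements, put $\eta:=1/(4q)=48/\beta$ and let
\[
  M(T):=\EE\sum_{k=0}^{N-1}w_{i_k}\mathbf 1\{\pi_k>T\}\ \le\ W
\]
be the expected weight that is processed above the level $T$.

Fix $T\in[1,\frac32]$. Since $\pi_0\le1$, there is for each $k$ a largest
index $l(k)\le k$ with $\pi_{l(k)}\le T$. We measure the current excursion
above $T$ by
\[
  B_k:=D\big(z^k,z^{l(k)}\big)\ \ge0 .
\]
Thus $B_k=0$ whenever $\pi_k\le T$, and in particular $B_0=0$. We claim that
\begin{equation}\label{Eq:key}
  \EE_kB_{k+1}\le B_k+16\,w_{i_k}\mathbf 1\{\pi_k>T-\eta\}
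  -48\,w_{i_k}\mathbf 1\{\pi_k>T+\eta\}.
\end{equation}

First let $\pi_k\le T-\eta$. If $\pi_{k+1}>T$, then Lemma~\ref{Lem:step} would
give $\pi_k>T-12/\beta>T-\eta$. Hence $\pi_{k+1}\le T$ and $B_{k+1}=0$, so
that \eqref{Eq:key} holds.

Now let $\pi_k>T-\eta$, and write $i=i_k$ and $l=l(k)$. The number $B_{k+1}$
is either zero or equal to $D(z^{k+1},z^l)$. From \eqref{Eq:three},
\eqref{Eq:drift} and Lemma~\ref{Lem:step}, we therefore get
\[
  \EE_kB_{k+1}\le B_k+16\,w_i-\Gamma,\qquad
  \Gamma:=\frac{2r_i}{\max\{2,\pi_k\}}\big(\tau_{z^k}(b_i)-\tau_{z^l}(b_i)\big).
\]
If $\pi_k\le T$, then $l=k$ and $\Gamma=0$. If $\pi_k>T$, we use the selection
rule. It gives $\tau_{z^k}(b_i)=\kappa_i\pi_k$. Since the index $i$ was still
available in iteration $l$, it also gives
$\tau_{z^l}(b_i)\le\kappa_i\pi_l\le\kappa_iT$. Together with
$r_i\kappa_i=\beta w_i$, this yields
\[
  \Gamma\ \ge\ \beta w_i\,\frac{2(\pi_k-T)}{\max\{2,\pi_k\}} .
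\]
The right-hand side is nonnegative and nondecreasing in $\pi_k$. At
$\pi_k=T+\eta\le2$, it equals $\beta\eta w_i=48w_i$. This proves
\eqref{Eq:key}.

Taking expectations in \eqref{Eq:key} and summing over $k$, we obtain
\[
  0\le\EE B_N\le16\,M(T-\eta)-48\,M(T+\eta),
\]
that is, $M(T+\eta)\le M(T-\eta)/3$. We apply this for
$T=1+2j\eta$ with $j=0,\dots,q-1$. Since $2q\eta=\frac12$, it follows that
\begin{equation}\label{Eq:decay}
  M\big(\tfrac32-\eta\big)\le3^{-q}\,W .
\end{equation}
The left-hand side of (b) equals $M(2)$, so (b) follows from
\eqref{Eq:decay}.

For (c), take $T=\frac32$. Let $\bar k$ be the first iteration with $\pi_k>2$,
and put $\bar k:=N$ if there is none. If $\bar k<N$, then
$B_{\bar k}>\frac1{64}$. Otherwise, Lemma~\ref{Lem:calc}(b) with $t=\frac18$
would give, for $i=i_{\bar k}$, the contradiction
\[
  \tfrac32\kappa_i\ \ge\ \tau_{z^{l(\bar k)}}(b_i)\ \ge\
  \tfrac34\,\tau_{z^{\bar k}}(b_i)\ >\ \tfrac32\kappa_i .
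\]
The event $\{k<\bar k\}$ is determined by the values revealed before iteration
$k$. We multiply \eqref{Eq:key} by its indicator, take expectations and sum.
This gives
\[
  \tfrac1{64}\,\PP(J\ne\emptyset)\le\EE B_{\bar k}\le16\,M\big(\tfrac32-\eta\big),
\]
and (c) follows from \eqref{Eq:decay}.
\end{proof}

\section{Exactness of the Penalty Approach up to a Tolerance}
\label{Sec:Penalty}

We return to problem \eqref{SPO}. Throughout this section, we assume that
there are vectors $b_1,\dots,b_n\in K_0$ and constants $L_f,L_g\ge0$ such that
the following holds for all $x\in\RR^n$ and all $i$:
\begin{itemize}
\item[(A.1)] $t\mapsto f(x+te_i)-\frac{L_f}{2}t^2$ is concave;
\item[(A.2)] $\big(g(x+te_i)-g(x)\big)/t\in[-b_i,b_i]$ for all $t\ne0$;
\item[(A.3)] $t\mapsto g(x+te_i)+\frac{L_g}{2}t^2b_i$ is convex with respect
  to $\preceq$.
\end{itemize}
Conditions (A.1) and (A.3) are one-sided bounds on the curvature along single
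coordinates, and (A.2) bounds the influence of $x_i$ on the constraint. The
proof below uses them only on the box of radius $\ell$ around the point that
is rounded. If $K_0=K$, they can always be satisfied on bounded sets for twice
continuously differentiable data, by taking $b_i$ as a large multiple of an
interior point of $K$.

We measure the violation of complementarity by the vector
\[
  \Sigma(x):=\sum_{i=1}^n|x_i|\,(\ell-|x_i|)_+\,b_i\ \in K .
\]
It equals $\alpha^{-1}\sum_i|x_i|y_ib_i$ for the minimizing $y$ from
Lemma~\ref{Lem:mcp}. The following result applies to every feasible point of
\eqref{Pen}, whether or not it is stationary.

\begin{thm}\label{Thm:Exact}
Assume (A.1)--(A.3) and $\alpha^2\ge2L_f$. Let $h\in\inte K$, let $\kappa>0$
satisfy $\tau_h(b_i)\le\kappa$ for all $i$, and let $u\ge576\,\kappa\ell$.
Then, for every feasible point $(x,y)$ of \eqref{Pen}, there is a random
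vector $\hat x$ with finitely many values and
$\norm{\hat x-x}_\infty\le\ell$ such that
\begin{itemize}
\item[(a)] $g(\hat x)+2uh+\big(1152\,\kappa/u+L_g/2\big)\Sigma(x)\in K$ for
  every outcome;
\item[(b)] $\EE\big[f(\hat x)+\rho\norm{\hat x}_0\big]\le P_\alpha(x,y)$.
\end{itemize}
\end{thm}

\begin{proof}
We round the small components by Algorithm~\ref{Alg} and treat the skipped
ones again with a smaller threshold. The proof has three parts.

(i) \emph{Construction.} Let $\ell_j:=4^{-j}\ell$, $u_j:=2^{-j}u$ and
$I^0:=\{i:0<|x_i|<\ell\}$. We maintain a current vector $x'$, which initially
equals $x$. At the beginning of round $j=0,1,\dots$, all indices $i\in I^j$
satisfy $x_i'=x_i$ and $0<|x_i|<\ell_j$. For these indices, put
$p_{ij}:=|x_i|/\ell_j$ and take new independent variables $\xi_i$ such that
\[
  x_i+\xi_i=\begin{cases}
    \sign(x_i)\,\ell_j & \text{with probability } p_{ij},\\
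    0 & \text{with probability } 1-p_{ij}.
  \end{cases}
\]
They have mean zero and variance
\begin{equation}\label{Eq:var}
  \sigma_{ij}^2=\ell_j^2\,p_{ij}(1-p_{ij})=|x_i|(\ell_j-|x_i|)
  \le4^{-j}\sigma_{i0}^2 .
\end{equation}
We run Algorithm~\ref{Alg} on $I^j$ with $q=3$, $\beta=576$, $z^0=u_jh$ and
$\kappa_i=\kappa/u_j$. Condition \eqref{Eq:small} holds because
$576\,\kappa\ell_j/u_j\le1$. Before $\xi_i$ is revealed, let $x^+$ and $x^-$
be the vectors obtained from $x'$ by replacing the $i$-th component by
$\sign(x_i)\ell_j$ and by $0$, respectively. We use the direction
\[
  d_i:=\sign(x_i)\big(g(x^+)-g(x^-)\big)/\ell_j ,
\]
which belongs to $[-b_i,b_i]$ by (A.2). Once $\xi_i$ is revealed, we replace
$x'$ by $x'+\xi_ie_i$. Skipped components are not changed. If $J^j$ is the set
of skipped indices, we continue with
\[
  I^{j+1}:=\{i\in J^j : |x_i|<\ell_{j+1}\}.
\]
The set $I^j$ is empty as soon as $\ell_j\le|x_i|$ for all $i\in I^0$. Let
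$\hat x$ be the final vector $x'$. Each component is changed at most once, and
by at most $\ell$.

(ii) \emph{The constraint.} Consider an iteration of round $j$ in which
$\xi_i$ is revealed, and let $\EE'$ denote the expectation with respect to
$\xi_i$ alone. Since $\xi_i$ takes only two values, the definition of $d_i$
and (A.3) give
\[
  g(x'+\xi_ie_i)=\EE'g(x'+\xi_ie_i)+\xi_id_i
  \ \succeq\ g(x')+\xi_id_i-\tfrac{L_g}{2}\sigma_{ij}^2\,b_i .
\]
By \eqref{Eq:var}, the vectors $\sigma_{ij}^2b_i$ of all such iterations add
up to at most $\Sigma(x)$. Theorem~\ref{Thm:core}(a) and \eqref{Eq:var} show
that, in round $j$,
\[
  \sum_{i\in I^j\setminus J^j}\xi_id_i
  \ \succeq\ -u_jh-\frac{576\,\kappa}{u_j}\sum_{i\in I^j}\sigma_{ij}^2b_i
  \ \succeq\ -2^{-j}\Big(uh+\frac{576\,\kappa}{u}\,\Sigma(x)\Big).
\]
Summing over all rounds and using $g(x)\in K$, we obtain (a).

(iii) \emph{The objective function.} At the beginning of round $j$, define
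\[
  c_j:=\big|\{i\notin I^j : x_i'\ne0\}\big|+\sum_{i\in I^j}p_{ij},\qquad
  \mu_j:=\sum_{i\in I^j}p_{ij}(1-p_{ij}).
\]
Then $c_j=\norm{\hat x}_0$ for large $j$, and Lemma~\ref{Lem:mcp} gives
\begin{equation}\label{Eq:penvalue}
  f(x)+\rho\,(c_0+\mu_0)\le P_\alpha(x,y).
\end{equation}
Write $p=p_{ij}$. Revealing an index replaces its contribution $p$ to $c_j$ by
a zero-one variable with conditional mean $p$. Skipping it replaces $p$ by
$\min\{1,4p\}$, which is an increase of $\min\{1-p,3p\}\le4p(1-p)$. A skipped
index also contributes at most $4p(1-p)$ to $\mu_{j+1}$. In round $j$, the
weights $w_i$ are proportional to $p_{ij}(1-p_{ij})$. Hence
Theorem~\ref{Thm:core}(b), applied conditionally on the earlier rounds, yields
\[
  \EE c_{j+1}\le\EE c_j+\tfrac4{27}\,\EE\mu_j,\qquad
  \EE\mu_{j+1}\le\tfrac4{27}\,\EE\mu_j .
\]
Therefore $\EE\norm{\hat x}_0\le c_0+\frac4{23}\mu_0$. By (A.1), revealing
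$\xi_i$ increases $f$ in conditional expectation by at most
$\frac{L_f}{2}\sigma_{ij}^2\le\frac{L_f}{2}\sigma_{i0}^2$. Consequently,
\[
  \EE f(\hat x)\le f(x)+\frac{L_f}{2}\,\ell^2\mu_0
  =f(x)+\frac{L_f}{\alpha^2}\,\rho\mu_0\le f(x)+\frac12\,\rho\mu_0 .
\]
Since $\frac12+\frac4{23}<1$, statement (b) follows from \eqref{Eq:penvalue}.
\end{proof}

The proof is constructive. Each iteration requires one gradient of $F$, the
traces of the remaining vectors $b_i$, and at most two evaluations of $g$.

We next express the result in terms of optimal values. For $s\in\RR$, let
$\val(s)$ and $\val_\alpha(s)$ be the infimal values of \eqref{SPO} and
\eqref{Pen}, respectively, when the constraint $g(x)\in K$ is replaced by
$g(x)+sh\in K$. Both functions are nonincreasing.

\begin{cor}\label{Cor:Exact}
Assume (A.1)--(A.3). Let $h\in\inte K$ satisfy $\sum_i|x_i|b_i\preceq h$ for
all $x$ with $g(x)\in K$, and let $\kappa>0$ satisfy $\tau_h(b_i)\le\kappa$
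for all $i$. Let $\delta\in(0,1]$ and
\begin{equation}\label{Eq:alpha}
  \alpha\ \ge\ \max\Big\{\sqrt{2L_f},\ \
  192^2\,\frac{\sqrt{2\rho}\,\kappa}{\delta^2},\ \
  \frac{\sqrt{2\rho}\,L_g}{\delta}\Big\}.
\end{equation}
Then the following statements hold:
\begin{itemize}
\item[(a)] If $s\le0$, $g(x)+sh\in K$ and $y\ge0$, there is a vector $\hat x$
  with
  \[
    g(\hat x)+(s+\delta)h\in K\qquad\text{and}\qquad
    f(\hat x)+\rho\norm{\hat x}_0\le P_\alpha(x,y).
  \]
  For $s=-\delta$, this vector is feasible for \eqref{SPO}.
\item[(b)] We have $\val(s+\delta)\le\val_\alpha(s)\le\val(s)$ for all
  $s\le0$.
\item[(c)] If $s_0<0$ and $\val$ is finite on $[s_0,\delta]$, then
  \[
    0\le\int_{s_0}^0\big(\val(s)-\val_\alpha(s)\big)\,ds
    \le\delta\,\big(\val(s_0)-\val(\delta)\big).
  \]
\end{itemize}
\end{cor}

\begin{proof}
(a) Since $s\le0$, we have $g(x)\in K$ and hence $\Sigma(x)\preceq\ell h$. Put
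$u:=24\sqrt{\kappa\ell}$. By \eqref{Eq:alpha}, $u\le\delta/8$ and
$L_g\ell\le\delta$. In particular, $u\ge u^2=576\,\kappa\ell$, so
Theorem~\ref{Thm:Exact} applies to the function $g+sh$. The vector added to
the constraint in Theorem~\ref{Thm:Exact}(a) is at most
$(4u+L_g\ell/2)h\preceq\delta h$. It remains to choose an outcome whose
objective value does not exceed the expectation.

(b) The first inequality follows from (a), and the second one from
Lemma~\ref{Lem:mcp}.

(c) By (b), the integral lies between zero and
$\int_{s_0}^{s_0+\delta}\val(s)\,ds-\int_0^\delta\val(s)\,ds$. The claim
follows from the monotonicity of $\val$.
\end{proof}

The dimensions can enter \eqref{Eq:alpha} only through $L_f$, $L_g$ and
$\kappa$. The following example shows what $\kappa$ measures for the standard
cones.

\begin{example}
Let $g(x)=a_0+\sum_ix_ia_i$ be affine, so that $L_g=0$.
\begin{itemize}
\item[(a)] For $K=\RR^m_{\ge0}$, take $b_i=|a_i|$ and scale the rows such that
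  $h=e$. Then one can take $\kappa=\max_i\norm{a_i}_1$.
\item[(b)] For the semidefinite cone, let $b_i$ be the matrix absolute value
  of $a_i$, and suppose that $h=I$. Then $\kappa$ is the largest nuclear norm
  of the matrices $a_i$.
\item[(c)] For a second-order cone of any dimension, $b_i\preceq th$ for all
  $i$ allows the choice $\kappa=2t$. For a general cone, the same assumption
  gives only $\kappa=\nu t$.
\end{itemize}
\end{example}

The last example of this section shows that a positive tolerance, the order
$\delta^{-2}$ and the use of the trace are all necessary in
Corollary~\ref{Cor:Exact}. This is so even for affine constraints that satisfy
Slater's condition.

\begin{example}\label{Ex:sharp}
Let $f=0$. In both problems below, $x=e/n$ is feasible, so that
$\val_\alpha(0)\le2\rho/\ell$ by Lemma~\ref{Lem:mcp}.
\begin{itemize}
\item[(a)] Let $K=\{(v,t,t'):\norm{v}_2\le t,\ t'\ge0\}$ with its standard
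  barrier, for which $\nu=3$, and let $g(x)=(x,\,2/\sqrt n,\,e^Tx-1)$.
  Feasible points satisfy $\norm{x}_1\le2$. The assumptions on the data in
  Corollary~\ref{Cor:Exact} therefore hold with $b_i=(0,1,1)$, $h=(0,2,2)$ and
  $\kappa=3/2$. Let $\delta\le1/4$ and $n\ge\delta^{-2}$. If
  $g(\hat x)+\delta h\in K$, then $e^T\hat x\ge1/2$ and
  $\norm{\hat x}_2\le4\delta$. The Cauchy--Schwarz inequality gives
  $\norm{\hat x}_0\ge1/(64\delta^2)$. Hence
  $\val(\delta)\le\val_\alpha(0)$ requires
  \[
    \alpha\ge\sqrt{2\rho}\big/\big(128\,\delta^2\big).
  \]
  In the same way, feasible points have at least $n/4$ nonzero components, so
  that $\val(0)=\val_\alpha(0)$ requires $\alpha\ge\sqrt{2\rho}\,n/8$.
\item[(b)] Let $K=\RR^m_{\ge0}$ with $m=2^n$, and let $g$ have the components
  $\frac14-v^T(x-e/n)$, $v\in\{-1,1\}^n$. The feasible set is given by
  $\norm{x-e/n}_1\le\frac14$. We can take $b_i=e$ and $h=2e$, so that
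  $b_i\preceq h$ for all $i$. For $\delta=\frac18$, the condition
  $g(\hat x)+\delta h\in K$ means $\norm{\hat x-e/n}_1\le\frac12$ and implies
  $\norm{\hat x}_0\ge n/2$. Hence $\val(\frac18)\le\val_\alpha(0)$ requires
  $\alpha\ge\sqrt{2\rho}\,n/4$. Thus the assumption $\tau_h(b_i)\le\kappa$
  cannot be replaced by $b_i\preceq\kappa h$.
\end{itemize}
\end{example}

\section{Concentration Inequalities for Convex Cones}\label{Sec:Chernoff}

In the previous section, we used Algorithm~\ref{Alg} with $q=3$ and repaired
the skipped components afterwards. If $q$ is a suitable multiple of $\log W$,
then it is likely that no index is skipped. In that case, the algorithm merely
reveals an independent rounding in a convenient order. This observation leads
to a bounded differences inequality.

\begin{thm}\label{Thm:differences}
Let $G\colon\{-1,1\}^N\to\RR^m$ and $b_1,\dots,b_N\in K_0$ be such that
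$\frac12\big(G(\zeta)-G(\zeta')\big)\in[-b_i,b_i]$ whenever $\zeta$ and
$\zeta'$ differ only in the $i$-th component. Let $z\in\inte K$, put
$\kappa_i:=\tau_z(b_i)$, and let $q\ge1$ be an integer with
$192\,q\kappa_i\le1$ for all $i$. If $\xi$ is uniformly distributed on
$\{-1,1\}^N$, then
\[
  \PP\Big(G(\xi)-\EE G(\xi)+z+192\,q\sum_{i=1}^N\kappa_ib_i\notin K\Big)
  \le1024\cdot3^{-q}\sum_{i=1}^N\kappa_i^2 .
\]
\end{thm}

\begin{proof}
If $b_i=0$, then $G$ does not depend on $\xi_i$, and we omit this index. Thus
all $\kappa_i$ are positive. Run Algorithm~\ref{Alg} with $z^0=z$ and
$\sigma_i=1$. Let $d_i$ be half the difference between the conditional
expectations of $G(\xi)$ for $\xi_i=1$ and for $\xi_i=-1$, given the signs
revealed so far. This vector lies in the convex set $[-b_i,b_i]$. Revealing
$\xi_i$ changes the conditional expectation of $G(\xi)$ by $\xi_id_i$. On the
event $J=\emptyset$, we therefore have
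$\sum_i\xi_id_i=G(\xi)-\EE G(\xi)$. The claim follows from parts (a) and (c)
of Theorem~\ref{Thm:core}.
\end{proof}

We now pass from random signs to arbitrary independent summands. To this end,
we compare the sum with an independent copy, as in the classical argument of
Vapnik and Chervonenkis \cite{VC1971}. Recall that, by
Proposition~\ref{Prop:sc}, one may take $K_0=K$ for every proper cone.

\begin{thm}[Chernoff bound for convex cones]\label{Thm:Chernoff}
Let $F$ be admissible for $K_0$, let $h\in\inte K$ and $\varepsilon>0$. Let
$Z_1,\dots,Z_N$ be independent random vectors with values in $K_0$ and
$\tau_h(Z_i)\le\varepsilon$. Suppose that $S:=\sum_iZ_i$ satisfies
$\EE S\preceq h$, and put $\nu_*:=\max\{1,\tau_h(\EE S)\}\le\nu$. Then, for
all $\delta\in(0,1]$,
\[
  \PP\big(-\delta h\preceq S-\EE S\preceq\delta h\big)\ \ge\
  1-132\,\nu_*\exp\Big(-\frac{\delta^2}{13000\,\varepsilon}\Big).
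\]
\end{thm}

\begin{proof}
Lemma~\ref{Lem:calc}(c) gives $0\preceq Z_i\preceq2\varepsilon h$. In
particular, the summands are bounded. Put
\[
  u:=\frac\delta6,\qquad
  q:=\Big\lfloor\frac{u^2}{384\,\varepsilon}\Big\rfloor
  =\Big\lfloor\frac{\delta^2}{13824\,\varepsilon}\Big\rfloor .
\]
If $q=0$, the asserted lower bound is negative. Hence we may assume that
$q\ge1$, so that $\varepsilon/u^2\le1/384$.

Let $Z_1',\dots,Z_N'$ be an independent copy of the summands, with sum $S'$,
and let $E$ be the event that at least one of the two relations
\begin{equation}\label{Eq:copy}
  \pm(S-S')\preceq uh+u(S+S')
\end{equation}
fails. Exchanging $Z_i$ and $Z_i'$ does not change the joint law. We may
therefore replace $S-S'$ in \eqref{Eq:copy} by
$G(\xi):=\sum_i\xi_i(Z_i-Z_i')$ with independent uniform signs $\xi_i$.
Conditionally on all $Z_i$ and $Z_i'$, we apply
Theorem~\ref{Thm:differences} to $G$ and to $-G$, with $b_i:=Z_i+Z_i'$ and
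$z:=uh$. Here $\kappa_i=\tau_h(b_i)/u\le2\varepsilon/u$, so that
$192\,q\kappa_i\le u\le1$. Moreover,
\[
  \EE\sum_i\kappa_i^2\le\frac{2\varepsilon}{u}\cdot\frac{2\tau_h(\EE S)}{u}
  \le\frac{\nu_*}{96}.
\]
It follows that $\PP(E)\le2\cdot1024\cdot3^{-q}\nu_*/96\le22\cdot3^{-q}\nu_*$.

Now fix a value of $S$ that violates
$-\delta h\preceq S-\EE S\preceq\delta h$. By separation, there is
$\lambda\in K^*$ with $\lambda^Th=1$ and
$\Delta:=|\lambda^T(S-\EE S)|>\delta$. The independent variables
$\lambda^TZ_i'$ take values in $[0,2\varepsilon]$, and their means add up to
at most one. Hence the variance of $\lambda^TS'$ is at most $2\varepsilon$. By
Chebyshev's inequality,
\[
  |\lambda^T(S'-\EE S)|\le u
\]
holds with probability at least $\frac12$. If this inequality and both
relations in \eqref{Eq:copy} were true, we would get
\[
  \Delta-u\le|\lambda^T(S-S')|\le u+u(2+\Delta+u),
\]
and therefore $\Delta\le u(4+u)/(1-u)\le5u<\delta$, a contradiction. Thus $E$
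has conditional probability at least $\frac12$ for every such value of $S$.
The probability of a violation is consequently at most
\[
  2\,\PP(E)\le44\cdot3^{-q}\nu_*
  \le132\,\nu_*\,3^{-\delta^2/(13824\,\varepsilon)} .
\]
The claim follows since $13824/\log3<13000$.
\end{proof}

As a consequence, the traces can be used as sampling probabilities.

\begin{cor}\label{Cor:sampling}
Let $F$ be admissible for $K_0$, and let $a_1,\dots,a_n\in K_0\setminus\{0\}$
with $h:=\sum_ja_j\in\inte K$. Draw indices $j_1,\dots,j_N$ independently with
the probabilities $p_j:=\tau_h(a_j)/\nu$. If $\delta,\gamma\in(0,1]$ and
\[
  N\ \ge\ 13000\,\frac{\nu}{\delta^2}\,\log\frac{132\,\nu}{\gamma},
\]
then, with probability at least $1-\gamma$,
\[
  (1-\delta)\,h\ \preceq\ \frac1N\sum_{i=1}^N\frac{a_{j_i}}{p_{j_i}}
  \ \preceq\ (1+\delta)\,h .
\]
In particular, this holds in the following two situations:
\begin{itemize}
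\item[(a)] The $a_j$ belong to a proper cone with a $\nu$-logarithmically
  homogeneous self-concordant barrier $F$, and their sum is an interior point.
\item[(b)] The $a_j$ are seminorms on $\RR^\nu$ whose sum is a norm, and
  $\preceq$ is the pointwise order. If $a_j$ is the support function of $A_j$
  and $A:=\sum_jA_j$, then $p_j=V(A[\nu-1],A_j)/\vol A$.
\end{itemize}
\end{cor}

\begin{proof}
The numbers $p_j$ are positive and add up to $\tau_h(h)/\nu=1$. The vectors
$Z_i:=a_{j_i}/(Np_{j_i})$ have the trace $\nu/N$, and their sum has the mean
$h$. Apply Theorem~\ref{Thm:Chernoff} with $\varepsilon=\nu/N$. The two
special cases follow from Propositions~\ref{Prop:sc} and~\ref{Prop:seminorms},
where $C(h)=A$ in case (b).
\end{proof}

For the semidefinite cone, case (a) is the known bound for sampling by
leverage scores, cf.\ \cite{Rudelson1999,Tropp2012}. The final example shows
that two features of the general result cannot be improved.

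\begin{example}
\begin{itemize}
\item[(a)] The logarithm in Corollary~\ref{Cor:sampling} is necessary. Let
  $a_j=e_j$ in $K=\RR^\nu_{\ge0}$, or let $a_j(\theta)=|\theta_j|$. For
  $\delta<1$, every index has to be drawn at least once. By the coupon
  collector problem, a constant success probability requires
  $(1-o(1))\,\nu\log\nu$ samples.
\item[(b)] The matrix Chernoff bound only assumes $Z_i\preceq\varepsilon h$.
  For general cones, this is not enough. The cone
  $K=\{(v,t)\in\RR^n\times\RR:\norm{v}_1\le t\}$ has a barrier with
  $\nu\le n+1$. Let $Z_i:=(\xi_ie_i,1)/n$ for $i=1,\dots,n$, with independent
  uniform signs $\xi_i$. Then $h:=\EE S=(0,1)$ and $Z_i\preceq\frac2nh$.
  However, $S$ always lies on the boundary of $K$, so that $S\succeq h/2$
  never holds.
\end{itemize}
\end{example}

\section{Final Remarks}\label{Sec:Final}

Under coordinatewise smoothness, a bounded load and bounded traces, the
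penalty approach from \cite{KW2025} is globally exact up to a tolerance
$\delta$ in the constraints, with an explicit parameter of the optimal order
$\delta^{-2}$ and without a constraint qualification. The underlying rounding
argument shows that the Chernoff bound for summands of bounded trace holds in
every proper cone.

Some restrictions should be kept in mind. Our exactness result compares
objective values. It does not say that stationary points of \eqref{Pen} are
complementary, and it does not solve this nonconvex problem. Nonconvex target
sets $X$, which are allowed in \cite{KW2025}, are not covered. The absolute
constants have not been optimized, and we make no claim about the cost of
evaluating the barrier of a general cone or the mixed volumes in
Corollary~\ref{Cor:sampling}.

For random signs, the logarithmic loss in Section~\ref{Sec:Chernoff} is
unavoidable. For the best choice of signs, it disappears in the semidefinite
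and hyperbolic cases \cite{MSS2015,Branden2018}. We have not been able to
decide whether this remains true for every self-concordant barrier. More
precisely, if $a_1,\dots,a_n\in K$ have the sum $h\in\inte K$ and satisfy
$\tau_h(a_i)\le\varepsilon$, do there exist signs $\xi_i$ with
$\pm\sum_i\xi_ia_i\preceq C\sqrt\varepsilon\,h$ for an absolute constant $C$?

\end{document}
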